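# Only Quadratic Action Penalties Are Learnable from a Representable Optimal Value Function in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) in continuous time and space usually represents the value function by a linear combination of features. Its guarantees rest on further conditions, such as access to every state, persistent excitation, or a stabilizing initial policy. This work asks whether it is enough that the *optimal* value function lies in the span of $d$ known features. For input-affine ordinary differential equations, the answer is decided by the action penalty. If the penalty is an unconstrained quadratic, an optimistic policy iteration on a single trajectory becomes exactly optimal after at most $d(d+3)/2$ mistakes. It needs no drift model, excitation, or initial policy, and it has a completely model-free version that tolerates errors. Our main result is the converse. For *every other* convex penalty of at least quadratic growth, including every penalty on a nontrivial bounded action set, learning takes time $\exp(\Omega(\sqrt d))$. This holds even if the dynamics is known and accumulated rewards are measured to any prescribed positive accuracy. For a quadratic penalty with one clipped input, it holds with exact measurements.

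**Keywords:** reinforcement learning, policy iteration, continuous time, continuous space, model-free, realizability, input saturation, regret, lower bound

## 1 Introduction

A decision maker in a large environment cannot try every action in every state, so it must generalize through a compact representation of value. A minimal requirement is that the representation contain the optimal value function (VF). In Markov decision processes, much is known about whether this *realizability* suffices. Linear action values suffice in deterministic episodic problems [1], and so do linear action values together with linear state values [2]. Linear state values suffice for planning with a simulator and a fixed number of actions [3]. With many actions, there are exponential lower bounds [4, 5].

In continuous time and space (CTS), Lee and Sutton [6] developed policy iteration (PI) methods that are partially or completely model-free and need no stabilizing initial policy. Their methods compute the VF of every intermediate policy from trajectories started at every state. Online methods instead assume persistent excitation [7] or a rank condition [8], and recent finite-sample results treat controlled diffusions with off-policy data [9, 10]. In this literature, actuator limits are handled by replacing the quadratic action penalty with one whose greedy policy is a sigmoid [6, 11, 12], and the two cases are analyzed in parallel.

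In this work, we show that these cases are exponentially different when only the optimal VF is representable. Sections 3 and 4 give polynomial guarantees for the unconstrained quadratic penalty. Section 5 shows that no other penalty of at least quadratic growth admits such a guarantee (Theorem 4 and Corollary 1). The lower bounds in [4, 5] use random rewards and a growing set of unstructured actions. Ours hold for a *prescribed* penalty, with a single input and deterministic rewards.

Several tools are borrowed. Optimistic elimination and the determinant argument come from [1, 2, 13], and the positive results are closest to the linear $Q^*/V^*$ analysis in [2]. The off-policy equation and the use of $m+1$ probing actions come from [6]; see also [14] for probing over short intervals. Hiding one of many nearly orthogonal directions is the idea of [4, 5]. Lemma 2 is a positive-weight relative of universal approximation by non-polynomial activations [15], and its first step is a ridgelet-type formula [16].

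## 2 RL Problem Formulation with a Linear Critic

The environment and its reward are
$$\dot X_t=f_d(X_t)+F_c(X_t)U_t,\qquad R_t=R_0(X_t)-S(U_t).$$
The state space $\mathcal X\subseteq\mathbb R^n$ is closed and invariant, $f_d$ and $F_c$ are locally Lipschitz, and $R_0$ is continuous and bounded above. The *penalty* $S:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and
$$S(u)\ge\kappa_0|u|^2-\kappa_1\quad\text{for some }\kappa_0>0.$$
This growth condition is automatic if the action space $\mathcal U\doteq\{S<\infty\}$ is bounded. Action trajectories are measurable and locally bounded, with $S(U_t)$ locally integrable. For $\gamma\in(0,1)$, let $\rho\doteq-\ln\gamma$ and $G_t\doteq\int_t^\infty\gamma^{\tau-t}R_\tau\,d\tau$. The optimal VF $v_*(x)$ is the supremum of $G_0$ from $X_0=x$.

The conjugate $\psi(c)\doteq\max_u(c^{\mathsf T}u-S(u))$ is convex and $O(1+|c|^2)$. We call $S$ **quadratic** if $\mathcal U$ is an affine subspace on which $S$ is a quadratic polynomial. By conjugacy, this holds exactly when $\psi$ is a polynomial. An affine change of the input and a shift of $R_0$ then give $S(u)=|u|^2/2$ on a whole Euclidean space. The torque-limited penalty of [6], whose greedy policy is a hyperbolic tangent, is not quadratic.

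The critic consists of features $\Phi:\mathbb R^n\to\mathbb R^d$ with locally Lipschitz gradient and a compact set $\Theta\subset\mathbb R^d$. For $\theta\in\Theta$, define
$$v_\theta\doteq\theta^{\mathsf T}\Phi,\qquad c_\theta\doteq F_c^{\mathsf T}\nabla v_\theta^{\mathsf T},$$
$$h_\theta\doteq R_0+\nabla v_\theta f_d+\psi(c_\theta)-\rho v_\theta,\qquad g_\theta(x,u)\doteq S(u)+\psi(c_\theta(x))-c_\theta(x)^{\mathsf T}u\ge0 .$$
Thus $h_\theta$ is the Hamilton–Jacobi–Bellman residual, and $g_\theta$ vanishes at the greedy actions. Along any trajectory,
$$\tfrac{d}{dt}v_\theta(X_t)=\rho v_\theta(X_t)-R_t+h_\theta(X_t)-g_\theta(X_t,U_t).\tag{1}$$

**Assumption 1.** *(Realizability) there is $\theta_*\in\Theta$ with $v_{\theta_*}=v_*$ and $h_{\theta_*}=0$.*

A problem is **$(d,B,M)$-bounded** if $f_d$, $F_c$, $\nabla\Phi$ are bounded and Lipschitz on $\mathcal X$, and $|v_\theta|\le B$, $|h_\theta|\le M$ for all $\theta\in\Theta$. In such a problem,
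$$\sup|h_\theta|\le\delta\quad\Longrightarrow\quad\sup|v_*-v_\theta|\le\delta/\rho.\tag{2}$$
Indeed, (1) gives $G_0=v_\theta(X_0)+\int_0^\infty\gamma^t(h_\theta-g_\theta)\,dt$, and holding greedy actions over short intervals makes $g_\theta$ uniformly small.

An *agent* is a causal, possibly randomized rule that generates one action trajectory, without resets. It knows $S,\gamma,\Phi,\Theta$ and observes $X_t$ and a reward signal $\hat R_t$. The reward sensor is **$\delta$-accurate** if
$$\Big|\int_s^t(\hat R_\tau-R_\tau)\,d\tau\Big|\le\delta\quad\text{whenever }0\le t-s\le1 .$$
The *regret* is
$$\mathrm{Reg}(T)\doteq v_*(X_0)-v_*(X_T)+\int_0^T\big(\rho v_*(X_t)-R_t\big)\,dt .$$
Under Assumption 1, it equals $\int_0^Tg_{\theta_*}\,dt$ by (1). This is the accumulated disadvantage of the actions taken, and it vanishes for an optimal agent.

## 3 Partially Model-Free Optimistic Policy Iteration

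In Sections 3 and 4, $S(u)=|u|^2/2$, so that $g_\theta=|u-c_\theta|^2/2$. Suppose that the $i$-th iteration starts at time $t_i$ in state $x_i$. Its off-policy temporal difference is
$$E_i(\theta;s)\doteq\int_0^s\gamma^\tau\Big(R+\tfrac12|U-c_\theta(X)|^2\Big)_{t_i+\tau}d\tau+\gamma^sv_\theta(X_{t_i+s})-v_\theta(x_i).\tag{3}$$
It can be computed for all $\theta$ without knowing $f_d$, and (1) gives
$$E_i(\theta;s)=\int_0^s\gamma^\tau h_\theta(X_{t_i+\tau})\,d\tau.\tag{4}$$
As a function of $\theta$, it is a polynomial of degree at most two. Such polynomials form a space of dimension $D\doteq\binom{d+2}2$.

> **Algorithm 1: Optimistic Policy Iteration**
>
> Initialize: $\Theta_0\leftarrow\Theta$ and tolerances $\eta,\epsilon\ge0$. For $i=0,1,\dots$:
>
> 1. **Policy Improvement:** choose $\theta_i\in\arg\max_{\theta\in\Theta_i}v_\theta(x_i)$.
> 2. **Execution:** apply $U=c_{\theta_i}(X)$ for a time $s_i$, the first $s$ with $s=1$ or $E_i(\theta_i;s)=-\epsilon-1$. Write $E_i\doteq E_i(\cdot\,;s_i)$.
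> 3. **Policy Evaluation:** if $E_i(\theta_i)<-\epsilon$, call the iteration a *mistake* and set $\Theta_{i+1}\leftarrow\{\theta\in\Theta_i:|E_i(\theta)|\le\eta\}$. Otherwise set $\Theta_{i+1}\leftarrow\Theta_i$.

**Assumption 2.** *(Well-posedness) the $v_\theta$ are uniformly bounded above. For each $\theta\in\Theta$, either the policy $c_\theta$ has no finite escape time, or $v_\theta(x)\to-\infty$ as $|x|\to\infty$.*

The next theorem also allows $\gamma=1$, provided that $R_0\le0$ and all $v_\theta\le0$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with exact rewards and $\eta=\epsilon=0$ has the following properties.*

- (P1) *It makes at most $D-1=d(d+3)/2$ mistakes.*
- (P2) *After the last mistake, it is exactly optimal: $G_t=v_*(X_t)$.*
- (P3) *If all $|v_\theta|\le B$, then $\mathrm{Reg}(T)\le(2B+1)D/\gamma$ for every $T$.*
- (P4) *If $\gamma=1$ and $-v_*$ is positive definite and radially unbounded, then $X_t\to0$.*

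We first bound the regret in terms of the number of mistakes.

**Lemma 1.** *Suppose that all $|v_\theta|\le B$, that $\theta_*\in\Theta_i$ for all $i$, and that there are $N$ mistakes. Then, whatever actions are applied, for every $I$,*
$$\sum_{i<I}\int_0^{s_i}\gamma^\tau(g_{\theta_*}-g_{\theta_i})_{t_i+\tau}\,d\tau\le\sum_{i<I}\big(E_i(\theta_*)-E_i(\theta_i)\big)+2B(N+1).$$

*Proof.* Let $Y_i\doteq v_{\theta_i}-v_{\theta_*}$. By (3), the $i$-th integral equals
$$E_i(\theta_*)-E_i(\theta_i)+\gamma^{s_i}Y_i(x_{i+1})-Y_i(x_i).$$
The function $Z_i\doteq\max_{\theta\in\Theta_i}v_\theta-v_{\theta_*}$ takes values in $[0,2B]$, dominates $Y_i$, and equals it at $x_i$. So the last two terms sum to at most $Z_i(x_{i+1})-Z_i(x_i)$. These differences telescope over each of the at most $N+1$ blocks of iterations on which $\Theta_i$ is constant. ∎

*Proof of Theorem 1.* By (4), $E_i(\theta_*)=0$, so every $\Theta_i$ is compact and contains $\theta_*$. During an iteration, the stopping rule gives
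$$\gamma^sv_{\theta_i}(X_{t_i+s})\ge v_{\theta_i}(x_i)-1-\max\{0,\sup R_0\}.$$
With Assumption 2, this excludes finite escape.

If $i<j$ are mistakes, then $E_i(\theta_i)\ne0$ and $E_i(\theta_j)=0$. The polynomials $E_i$ of the mistakes are therefore linearly independent. All of them vanish at $\theta_*$, which gives (P1).

After the last mistake, $s_i=1$, the function $V\doteq\max_{\theta\in\Theta_i}v_\theta\ge v_*$ is fixed, and $E_i(\theta_i)\ge0$. Hence
$$V(x_i)\le\int_0^1\gamma^\tau R_{t_i+\tau}\,d\tau+\gamma V(x_{i+1}).$$
Iterating and using $\limsup_j\gamma^jV(x_{i+j})\le0$ gives $v_*(x_i)\le G_{t_i}$. Tails of an optimal trajectory are optimal, so (P2) follows.

For (P3), use Lemma 1 with $g_{\theta_i}=0$ and $\gamma^\tau\ge\gamma$. The term $-E_i(\theta_i)$ is at most $1$ at a mistake and at most $0$ otherwise. For (P4), $v_*(X_t)=G_t$ is the tail of a convergent integral, so it tends to zero. ∎

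## 4 Extension to Model-Free and Inexact Learning

In a $(d,B,M)$-bounded problem, $F_c$ can be replaced by measurements. Divide each iteration into cycles of length $\nu$. At the start of a cycle, apply the actions $0,e_1,\dots,e_m$ for a time $\nu^2$ each, where $e_j$ is the $j$-th unit vector. Let $I_0,\dots,I_m$ be the resulting increments of $\Phi(X)$. For the rest of the cycle, set
$$\hat c_\theta\doteq\big(\theta^{\mathsf T}(I_j-I_0)/\nu^2\big)_{j=1}^m$$
and apply $U=\hat c_{\theta_i}$. During the probes, set $\hat c_\theta\doteq0$.

All of these quantities are bounded uniformly in $\nu$. The probes occupy a time $O(\nu)$ per iteration, and outside them $\hat c_\theta-c_\theta(X_t)=O(\nu)$. So, given $\delta>0$, we can fix $\nu$ so that over any iteration
$$\int g_{\theta_i}\,dt\le\delta,\qquad\int\Big|\tfrac12|U-\hat c_\theta|^2-g_\theta\Big|\,dt\le\delta\quad\forall\theta\in\Theta.\tag{5}$$
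Choosing $\nu$ requires only upper bounds on the sizes and Lipschitz constants of $f_d,F_c,\nabla\Phi$. If $F_c$ is known, no probes are needed.

The model-free algorithm is Algorithm 1 with $E_i$ replaced by $\hat E_i$, which is obtained by putting $\hat R$ and $\hat c_\theta$ into (3).

**Theorem 2.** *Consider a $(d,B,M)$-bounded problem with a $\delta$-accurate sensor, where $0<\delta\le M$. In place of Assumption 1, suppose only that $|h_{\theta_*}|\le\delta$ for some $\theta_*\in\Theta$. Let $N_0=O(d^2\ln(2dM/\delta))$ be the least positive integer with*
$$2^{N_0}>(1+N_0DM^2/\delta^2)^D.$$
*With $\eta=3\delta$ and $\epsilon=3\delta\sqrt{N_0}$, the model-free algorithm makes fewer than $N_0$ mistakes, and*
$$\mathrm{Reg}(T)\le\gamma^{-1}\Big((2B+1)N_0+7\delta\sqrt{N_0}\,(T+N_0)\Big)+2\delta(T+1/\rho).$$

*Proof.* By integration by parts, the sensor changes the discounted reward integral by at most $\delta$. With (5), this gives $|\hat E_i-E_i|\le2\delta$ on $\Theta$. By (4), $\theta_*$ is therefore never removed, and $|\hat E_i|\le3M$ on $\Theta$.

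Suppose that $N_0$ mistakes occur, and relabel them $1,\dots,N_0$. Regard evaluation at $\theta_j$ as a linear functional on polynomials of degree at most two. Among these $N_0$ functionals, choose a basis of their span with maximal volume. By Cramer's rule,
$$\hat E_i(\theta_j)=\mathbf a_i^{\mathsf T}\mathbf b_j,\qquad|\mathbf a_i|_\infty\le3M,\quad|\mathbf b_j|_\infty\le1,$$
for vectors of dimension at most $D$. Put $\lambda\doteq\delta^2/(DM^2)$ and $V_i\doteq\lambda\,\mathrm{Id}+\sum_{j>i}\mathbf b_j\mathbf b_j^{\mathsf T}$.

Since $|\hat E_i(\theta_j)|\le\eta$ for $j>i$, we have $\mathbf a_i^{\mathsf T}V_i\mathbf a_i\le N_0\eta^2=\epsilon^2$. Since $|\mathbf a_i^{\mathsf T}\mathbf b_i|>\epsilon$, the Cauchy–Schwarz inequality gives $\mathbf b_i^{\mathsf T}V_i^{-1}\mathbf b_i>1$. Thus $\det V_{i-1}>2\det V_i$. Bounding $\det V_0$ through its trace yields $2^{N_0}\le(1+N_0/\lambda)^D$, a contradiction.

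At most $T+N_0$ iterations start before time $T$. In each,
$$\int g_{\theta_i}\,dt+E_i(\theta_*)-E_i(\theta_i)\le\epsilon+4\delta+\mathbf 1_{\text{mistake}}.$$
So Lemma 1 bounds $\int_0^Tg_{\theta_*}dt$ by the first term of the claim. Finally, (1) and (2) give $\mathrm{Reg}(T)\le\int_0^Tg_{\theta_*}dt+2\delta(T+1/\rho)$. ∎

Table 1 compares these results with those of the next section.

**Table 1:** Regret for fixed $\gamma$ and $B$. The lower bounds hold for $T\le\exp(\Omega(\sqrt d))$.

| Penalty | Dynamics known | Rewards | Regret |
|---|---|---|---|
| Quadratic | $F_c$ only | exact | $O(d^2)$ |
| Quadratic | none | $\delta$-accurate, $\delta\le1/d$ | $\tilde O(d^2+d\delta T)$ |
| $u^2/2$ on $[-1,1]$ | all | exact | $\Omega(T/\sqrt d)-O(1)$ |
| Any non-quadratic | all | $\delta$-accurate, any $\delta>0$ | $\Omega(T/\sqrt d)-O(1)$ |

## 5 Hard Examples: Saturated Inputs and General Penalties

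A *family of order $k$* consists of $2^k$ problems, indexed by $w\in\{-1,1\}^k$, that satisfy Assumption 1. They share the penalty, a compact state space, the dynamics, the initial state and the critic. The agent may know everything except $w$.

The family is **hard** with constants $c_S,C_S>0$ if every agent satisfies
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{c_ST}{k}-C_S\qquad\text{for all }T\le e^{c_Sk},\tag{6}$$
where the expectation includes a uniformly random $w$. Below, $c_S$ and $C_S$ depend only on $S$ and $\gamma$. By conditioning on its random seed, we may assume that the agent is deterministic.

### 5.1 One Clipped Input

**Theorem 3.** *Let $\mathcal U=[-1,1]$ and $S(u)=u^2/2$ on $\mathcal U$. For all large $k$, there is a hard family of order $k$ with exactly observed rewards. Its problems are $(k^2,C_S,C_S)$-bounded, and $f_d,F_c,R_0$ have size $O(1)$ and Lipschitz constants $O(k)$.*

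*Proof.* The state is $(z,\vartheta)\in\mathbb R^k\times\mathbb R/\mathbb Z$, with the circle embedded in the plane. For $\vartheta\in[0,1)$, let $i(\vartheta)\doteq1+\lfloor k\vartheta\rfloor$, and set
$$\Gamma\doteq\sqrt{2\rho+4}\;|\sin\pi k\vartheta|\;\min\{1,(\sqrt k|z|-1)_+\},$$
$$\dot z=\tfrac12(\rho-\Gamma^2)z+\Gamma e_{i(\vartheta)}u,\qquad\dot\vartheta=1.$$
The gain $\Gamma$ vanishes where $i(\vartheta)$ jumps, so the dynamics is locally Lipschitz.

Start with $|z|=k^{-1/2}$. The norm never falls below this value, since $\dot z=\rho z/2$ whenever $|z|\le k^{-1/2}$. While $|z|\ge2k^{-1/2}$, the coefficient of $z$ is $-1+(1+\rho/2)\cos2\pi k\vartheta$. The transition factor from time $s$ to time $t$ is then at most $Ce^{-(t-s)}$. Each coordinate is driven for only a fraction $1/k$ of each unit of time, so its forced response is $O(1/k)$. Hence
$$k^{-1/2}\le|z_t|\le Ck^{-1/2}.$$
Let $\mathcal X$ be the closure of the reachable set.

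Put $p_w\doteq w^{\mathsf T}z$, and note that $|p_w|$ and $|\dot p_w|$ are $O(1)$. Problem $w$ has
$$R_0=\tfrac12(\Gamma|p_w|-1)_+^2,\qquad v_w\doteq\tfrac12p_w^2 .$$
The features are the products $z_iz_l$, and $\Theta$ consists of the coefficient vectors of the $v_w$. Here $|c_w|=\Gamma|p_w|$ and $\psi(c)=\frac12c^2-\frac12(|c|-1)_+^2$. Therefore
$$h_w=R_0-\tfrac12c_w^2+\psi(c_w)=0,$$
and $v_w=v_*$ by (2). The stated size and Lipschitz bounds follow from the formulas.

Run the agent with $R_0=0$. This run does not depend on $w$. Call $w$ *hidden* if $|p_w|<\bar p\doteq(2\rho+4)^{-1/2}$ throughout $[0,T]$. For hidden $w$, the agent produces the same run in problem $w$.

At any fixed time, Hoeffding's inequality gives $\Pr(|p_w|>\bar p/2)\le2e^{-\Omega(k)}$. Take a union bound over a time grid of small constant spacing. For small $c_S$, all but a fraction $e^{-\Omega(k)}$ of the $w$ are hidden.

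For hidden $w$, (1) gives
$$\mathrm{Reg}(T)\ge\frac\rho2\int_0^Tp_w^2\,dt-\frac{\bar p^2}2 .$$
Finally, $\mathbb Ep_w^2=|z|^2\ge1/k$, and the non-hidden $w$ contribute at most $1/(2k)$ to this mean. This proves (6). ∎

### 5.2 Every Non-Quadratic Penalty

**Theorem 4.** *Let $S$ be any penalty that is not quadratic. For every $k\ge C_S$ and $\delta\in(0,1)$, there is a hard family of order $k$ with smooth dynamics and $\delta$-accurate sensors. Its problems are $(k^2+1,\,C_S,\,C_Sk^2/\delta^2)$-bounded.*

The proof places the state on a sphere, where the C-functions take the form $q+\beta q^2$. The reward conceals $w$ if the conjugate converts this expression into $q^2$ on average over time. A quadratic conjugate cannot do so. The next lemma shows that every other one can. Its weights must be nonnegative because they will be fractions of time.

**Lemma 2.** *Let $\psi_1:\mathbb R\to\mathbb R$ be convex, $O(1+c^2)$, and not a polynomial. There are $\alpha,\beta_0,C>0$ with the following property. For every $\delta\in(0,1)$, there are finitely many pairs $(a_j,b_j)$ with $|a_j|+|b_j|\le C/\delta$, and smooth functions $\mu_j\ge0$ with $\sum_j\mu_j=1$, such that*
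$$\Big|\sum_j\mu_j(\beta)\big[\psi_1\big(a_j(q+\beta q^2)+b_j\big)-\psi_1(b_j)\big]-\alpha q^2\Big|\le\frac\delta4\qquad(|q|\le\tfrac12,\ |\beta|\le\beta_0).$$

From now on, $\zeta:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-1,1]$, and has support in $(-2,2)$.

*Proof.* Write $\|\cdot\|$ for the norm of $C^6[-2,2]$.

*Step 1: a signed representation.* We claim that there are $a_0,C_1>0$ such that every $\varphi\in C^\infty[-2,2]$ can be written on $[-1,1]$ as
$$\varphi(c)=\int_{a_0}^\infty\!\!\int_{\mathbb R}\psi_1(a(c-t))H(a,t)\,dt\,da,\qquad|H(a,t)|\le\frac{C_1\|\varphi\|}{a^5(1+t^2)^3}.\tag{7}$$

Since $\psi_1$ is real and not a polynomial, its distributional Fourier transform $\hat\psi_1$ is nonzero on $(0,\infty)$. Choose a real Schwartz function $W$, with $\hat W\in C_c^\infty(\mathbb R\setminus\{0\})$, such that $\hat\psi_1\hat W/|\omega|$ has total integral $1$ on $(0,\infty)$. By Hermitian symmetry, the same holds on $(-\infty,0)$.

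Then $-\hat\psi_1\hat W/\omega$ is the derivative of a compactly supported distribution $\hat K$ that equals $1$ near $0$. Its inverse transform $K$ is smooth and real, and $(cK(c))'=\psi_1*W$. With $K_a(c)\doteq aK(ac)$ and $W_a(c)\doteq aW(ac)$, this reads
$$\partial_aK_a=\psi_1(a\,\cdot)*W_a .$$

First let $\varphi$ have support in $(-2,2)$. As $a\to\infty$, we have $K_a*\varphi\to\varphi$, because $\hat K=1$ near $0$ and $\hat\varphi$ is a Schwartz function. So $\varphi-K_{a_0}*\varphi$ equals the integral in (7) with $H(a,\cdot)=W_a*\varphi$. The transform $\hat W(\omega/a)\hat\varphi(\omega)$ is supported where $|\omega|\asymp a$. For $a\ge a_0$, it and its first six derivatives are $O(a^{-6}\|\varphi\|)$. Fourier inversion gives the bound on $H$.

It remains to remove the term $K_{a_0}*\varphi$. On $C^6$ functions supported in $\operatorname{supp}\zeta$, the operator $\varphi\mapsto\zeta\cdot(K_{a_0}*\varphi)$ has norm $O(a_0)$. Fix $a_0$ so that this norm is at most $1/2$. For general $\varphi$, a Neumann series solves
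$$\tilde\varphi-\zeta\cdot(K_{a_0}*\tilde\varphi)=\zeta\varphi .$$
The solution is smooth and $\|\tilde\varphi\|=O(\|\varphi\|)$. Applying the preceding paragraph to $\tilde\varphi$ proves (7).

*Step 2: a dominating positive mixture.* Let
$$\Psi(c)\doteq\int_{|a|\ge a_0}\psi_1(ac)|a|^{-5}da,\qquad\ell_\lambda(t)\doteq(1+t^2/\lambda^2)^{-3},\qquad P\doteq\Psi*\ell_\lambda\quad(\lambda\ge1).$$
The function $\Psi$ is even, convex, not affine, and $O(1+c^2)$. So $P$ is smooth and even, $P''(0)>0$, and $P^{(j)}=O(\lambda^{3-j})$ on $[-2,2]$. Hence
$$P(c)=P(0)+\alpha'c^2+P_4(c),\qquad\alpha'>0,\quad\|P_4\|=O(1/\lambda).$$
Fix $\lambda$ with $C_1\|P_4\|\le1/2$.

For $|\beta|\le1/16$, define
$$\chi_\beta(c)\doteq\Big(\frac{2c}{1+\sqrt{1+4\beta c}}\Big)^2 .$$
Then $\chi_\beta(q+\beta q^2)=q^2$ for $|q|\le1/2$, and $\|\chi_\beta-c^2\|=O(|\beta|)$. Fix $\beta_0\le1/16$ so that $C_1\alpha'\|\chi_\beta-c^2\|\le1/2$ whenever $|\beta|\le\beta_0$.

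Apply (7) to $\varphi=\alpha'(\chi_\beta-c^2)-P_4$ and add $P$. On $[-1,1]$, this gives
$$P(0)+\alpha'\chi_\beta(c)=\int_{|a|\ge a_0}\int_{\mathbb R}\psi_1(a(c-t))\big[|a|^{-5}\ell_\lambda(t)+\mathbf 1_{a>0}H(a,t)\big]dt\,da .$$
The bracket lies between $0$ and $2|a|^{-5}\ell_\lambda(t)$.

*Step 3: discretization.* Subtract the value at $c=0$, put $b=-at$, and divide by the total mass of $2|a|^{-5}\ell_\lambda$. For some $\alpha>0$ independent of $\beta$, we obtain $\alpha\chi_\beta(c)$ as the integral of $\psi_1(ac+b)-\psi_1(b)$ against a positive measure of mass at most $1$. Its third moments are bounded uniformly in $\beta$.

The integrand is $O(1+a^2+b^2)$, so restricting to $|a|+|b|\le C/\delta$ costs at most $\delta/12$. Rounding $(a,b)$ to a fine grid costs another $\delta/12$. Put the missing mass at $(0,0)$, where the integrand vanishes. Do this for a fine net of values of $\beta$, and combine the results by a smooth partition of unity, at a further cost of $\delta/12$. ∎

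*Proof of Theorem 4.* If $\psi$ were a polynomial on every line, its degree there would be at most two. Interpolation in each coordinate would then make $\psi$ a polynomial. So there are $\bar c,\tilde c\in\mathbb R^m$ such that $\psi_1(c)\doteq\psi(\bar c+c\,\tilde c)$ is not a polynomial.

Take $\alpha,\beta_0$ from Lemma 2, and put $L\doteq2/\beta_0$ and $\kappa\doteq\alpha/\rho$. Replace $\delta$ by
$$\min\{\delta,\ \kappa/16,\ \alpha L^2/(4k)\},$$
and take $a_j,b_j,\mu_j$ for this value.

*Step 1: the environment.* The state is $(z,y,\vartheta)$, where $z\in\mathbb R^k$, $|z|^2=k$, $|y|\le2$ and $\vartheta\in\mathbb R/\mathbb Z$. Fix any initial state with $y=0$. For $w\in\{-1,1\}^k$, and also for $w=0$, let
$$p_w\doteq Lw^{\mathsf T}z/k\in[-L,L],\qquad v_w\doteq\kappa p_w^2+y .$$
The features are $y$ and the products $z_iz_l$, and $\Theta$ consists of the coefficient vectors of the $v_w$.

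The vector fields
$$\xi_i(z)\doteq\frac{k}{2L\kappa}\Big(e_i-\frac{z_i}kz\Big)$$
are tangent to the sphere. Since $p_w^2=(w_ip_w)^2$,
$$\nabla_zv_w\,\xi_i=q+\beta q^2\qquad\text{with }q=w_ip_w,\quad\beta=-z_i/L.\tag{8}$$

The drift is $\dot z=0$, $\dot y=-\Lambda y$, $\dot\vartheta=\Omega$, with $\Lambda$ and $\Omega$ chosen in Step 3. In *mode* $(i,j)$, the input adds $a_j\xi_i(z)\,\tilde c^{\mathsf T}u$ to $\dot z$ and $\zeta(y)(\bar c+b_j\tilde c)^{\mathsf T}u$ to $\dot y$. For $|y|\le1$, (8) shows that in this mode
$$\psi(c_w)=\psi_1\big(a_j(q+\beta q^2)+b_j\big),\qquad\psi(c_0)=\psi_1(b_j).$$

Give the mode the weight
$$\omega_{ij}(z)\doteq\mu_j(-z_i/L)\,\frac{\zeta(z_i)}{\sum_l\zeta(z_l)} .$$
The denominator is at least $1$, since some $|z_l|\le1$. The weights are smooth and sum to $1$, and $\omega_{ij}>0$ implies $|z_i/L|\le\beta_0$.

Divide the clock circle into consecutive arcs of lengths $\omega_{ij}(z)$, and use mode $(i,j)$ on its arc. Define $F_c$ by mollifying this input matrix in $\vartheta$. Then $F_c$ is smooth and is a convex combination of the modes of positive weight. The state space is invariant, and $|c_w|=O(1/\delta)$. The mollification changes the matrix only on a set of $\vartheta$ whose measure can be made as small as we wish, uniformly in $(z,y)$.

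*Step 2: the rewards.* Problem $w$ has the state reward
$$r_w\doteq\alpha p_w^2+(\rho+\Lambda)y-\psi(c_w).$$
Then $h_w=0$, so $v_w=v_*$ by (2). The residual of any other candidate $w'$ is $r_w-r_{w'}=O(1/\delta^2)$. This gives the stated bounds in terms of the original $\delta$.

For $|y|\le1$, the difference
$$\Delta_w\doteq r_w-r_0=\alpha p_w^2-\psi(c_w)+\psi(c_0)$$
is a continuous function of $(z,\vartheta)$ that does not involve $\Lambda$ or $\Omega$. With a narrow enough mollifier, Lemma 2 gives
$$\Big|\int_0^1\Delta_w(z,\vartheta)\,d\vartheta\Big|\le\delta/2\qquad\text{if }|p_w|\le1/2.\tag{9}$$

*Step 3: the sensors.* Let $\bar T\doteq e^{k/(64L^2)}$ and $J(t)\doteq\int_0^tg_0\,d\tau$. Call a time $t$ *early* if $t\le\bar T$ and $J(t)\le\bar T$.

The growth of $S$ gives $g_0\ge\kappa_0|u|^2/2-C'$. Hence $\int_0^t|U|^2\le Q$ at early times, where $Q$ does not depend on $\Lambda$, $\Omega$ or the actions. By the Cauchy–Schwarz inequality, at early times
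$$|y_t|\le C''\sqrt{Q/\Lambda},\qquad|z_t-z_s|\le C''\sqrt{Q|t-s|},$$
with $C''$ also independent of these quantities. Fix $\Lambda$ so that $|y_t|\le1$ at early times.

Over one clock period, $z$ moves by at most $C''\sqrt{Q/\Omega}$. Split a time window into full periods and a remainder shorter than $1/\Omega$. By (9) and the uniform continuity of $\Delta_w$, we can fix $\Omega$ so large that, for every action trajectory,
$$\Big|\int_s^t\Delta_w\,d\tau\Big|\le\delta\quad\text{if $t$ is early, }\ 0\le t-s\le1,\ \text{ and }|p_w|\le\tfrac12\text{ on }[s,t].\tag{10}$$

The sensor of problem $w$ reports $r_0(X_t)-S(U_t)$ as long as $t$ is early and $|p_w|$ has stayed below $1/2$. Afterwards it reports the true reward. It is $\delta$-accurate by (10).

*Step 4: most problems stay hidden.* Fix $T\le\bar T$, and run the agent with the signal $r_0-S$. This run does not depend on $w$. Stop it at $T'$, the smaller of $T$ and the first time at which $J=T$. Subtracting (1) for problem $0$ from (1) for problem $w$ gives
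$$\kappa\,\tfrac d{dt}p_w^2=\alpha p_w^2-\Delta_w-g_w+g_0.\tag{11}$$

Mark the times in $[0,T']$ at which $(\alpha+\kappa)t+J(t)$ is a multiple of $\kappa/16$. There are $O(1+T)$ marks, and every time in $[0,T']$ is within $1/16$ of the preceding mark. Call $w$ *hidden* if $|p_w|\le1/4$ at all marks.

At each mark, Hoeffding's inequality gives
$$\Pr(|p_w|>1/4)\le2e^{-k/(32L^2)} .$$
So, for large $k$, at most a fraction $1/(2k)$ of the $w$ are not hidden.

A hidden $w$ satisfies $|p_w|<1/2$ on all of $[0,T']$. Otherwise, take the first time at which $|p_w|=1/2$, and integrate (11) from the preceding mark. By (10) and $g_w\ge0$,
$$\kappa/4\le\kappa/16+\kappa/16+\delta\le3\kappa/16,$$
which is impossible. Thus, for hidden $w$, the agent produces this same run in problem $w$ up to time $T'$.

*Step 5: the regret.* For hidden $w$, (10) and (11) give
$$\mathrm{Reg}(T)\ge\int_0^{T'}g_w\,dt\ge\alpha\int_0^{T'}p_w^2\,dt+J(T')-\delta(T+1)-\frac\kappa4 .$$
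For the other $w$, the regret is nonnegative. At every time, $\mathbb Ep_w^2=L^2/k$, and the non-hidden $w$ contribute at most $L^2/(2k)$ to this mean. Therefore
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\alpha L^2}{2k}T'+\frac12J(T')-\delta(T+1)-\frac\kappa4 .$$
Either $T'=T$ or $J(T')=T$. For $k\ge\alpha L^2$, the right side is thus at least $\alpha L^2T/(4k)-\kappa$. This proves (6). ∎

### 5.3 The Dichotomy

Fix $\gamma$. Call $S$ **learnable** if there is a polynomial $p=p(d,B,\ln M,1/\varepsilon)$ with the following property, for all $d$, $B$, $M\ge2$ and $\varepsilon\in(0,1)$. Some agent that knows $F_c$ attains
$$\mathbb E\,\mathrm{Reg}(T)\le\varepsilon T\qquad\text{for all }T\ge p$$
on every $(d,B,M)$-bounded problem that satisfies Assumption 1 and has a $1/p$-accurate sensor.

**Corollary 1.** *A penalty is learnable if and only if it is quadratic.*

*Proof.* Theorem 2 gives sufficiency. For necessity, apply Theorem 4 with $\delta=e^{-k}$, and take $\varepsilon=c_S/(2k)$. Then $\ln M=O(k)$, so $p$ is bounded by a polynomial in $k$. For large $k$, the sensors are $1/p$-accurate, and (6) at $T=\max\{p,k^2\}$ contradicts learnability. ∎

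The rates $\Lambda$ and $\Omega$ in Theorem 4 are large, while the regret bound of Theorem 2 does not depend on such rates. If $\mathcal U$ is bounded, as for the penalty of [6], they can be taken polynomial in $k/\delta$. Indeed, the grids in Lemma 2 and the mollifier need only inverse-polynomial widths. So $F_c$ and $\Delta_w$ have polynomial Lipschitz constants, and the bound on $|u|$ replaces $Q$ in Step 3.

Two questions remain open. First, Theorem 4 does not exclude, for a particular penalty, a polynomial guarantee with exact rewards or with an accuracy matched to the Lipschitz constants. Theorem 3 excludes this for clipping, but we have not decided it for the hyperbolic tangent. Second, Theorems 1 and 2 bound experience and not computation, since the improvement step is a nonconvex program.

## References

[1] Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NIPS*, 2013.

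[2] S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

[3] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

[4] G. Weisz, P. Amortila, and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[5] G. Weisz, Cs. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[6] J. Y. Lee and R. S. Sutton. Policy iteration for discounted reinforcement learning problems in continuous time and space. *RLDM*, 2017. See also arXiv:1705.03520.

[7] K. G. Vamvoudakis and F. L. Lewis. Online actor–critic algorithm to solve the continuous-time infinite horizon optimal control problem. *Automatica*, 46(5):878–888, 2010.

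[8] R. Kamalapurkar, P. Walters, and W. Dixon. Concurrent learning-based approximate optimal regulation. arXiv:1304.3477, 2013.

[9] W. Mou. Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[10] C. Yao, Y. P. Zhang, L. Yang, and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

[11] K. Doya. Reinforcement learning in continuous time and space. *Neural Computation*, 12(1):219–245, 2000.

[12] M. Abu-Khalaf and F. L. Lewis. Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. *Automatica*, 41(5):779–791, 2005.

[13] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

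[14] M. Ornik, S. Carr, A. Israel, and U. Topcu. Control-oriented learning on the fly. *IEEE Trans. Automatic Control*, 65(11), 2020.

[15] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

[16] S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. *Applied and Computational Harmonic Analysis*, 43(2):233–268, 2017.
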